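# The Exact Price of Continuity in Minimum-Effort Guidance for Fixed-Time Impact on a Stationary Target

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how close to minimum control effort a continuous guidance law can come when a constant-speed interceptor, with no limit on acceleration or look angle, must reach a stationary target at a fixed time. The law must hit on time from every initial position and velocity that leave time to spare. It is judged by its worst-case ratio of effort to minimum effort. If the trajectory is a continuous function of the initial position, velocity and time-to-go, the least possible ratio is exactly 9 in the plane and exactly 25 in space. More generally, it is 9 in even dimensions and 25 in odd dimensions above one. The lower bounds come from mid-course reversals that topology forces on every continuous law. They are attained by folding the solution of a convex problem. If the law is also memoryless, as a locally Lipschitz state feedback is, no finite ratio is possible. Finally, a continuous planar law confined to an arbitrarily small neighborhood of the collision course still has a ratio above 2.95.

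## 1. Introduction

Salvo attack and similar missions require an interceptor to arrive at a prescribed time. Many guidance laws for this task add an impact-time correction to proportional navigation [1] or use sliding modes [2]. Minimizing the control effort under nonlinear kinematics is harder. Chen and Shima [3] treated the free-time problem, and Merkulov, Weiss and Shima [4] solved a quadratic approximation of the fixed-time problem.

Wang, Chen, Wang and Li [5] addressed the planar fixed-time problem with the exact kinematics. They showed that the look angle of an optimal trajectory avoids $0$ and $\pi$ at interior times. They then generated extremals by backward propagation and trained a neural network on them. In their simulations the network uses almost exactly the minimum effort. The approach has since been extended to impact-angle [6] and field-of-view [7] constraints.

The network in [5] covers look angles in $[0,\pi]$, and the other half of the state space is handled by changing the sign of the command. The resulting law therefore contains a switch. A natural improvement would be a nearly optimal law with no switch, such as one large network defined continuously on the whole state space. One might also hope that the switch becomes unnecessary in space, where a left turn can be rotated into a right turn.

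Qualitative difficulties of this kind are well known. The zero look angle needs special treatment in impact-time guidance [2]. Tang and Hauser [8] observed that networks perform poorly near discontinuities of optimal solutions. Topology obstructs continuous global stabilization [9] and continuous motion planning [10], and Błaszczyk and Carrasquel [11] bounded the number of continuous pieces in a planner of minimal average length. These works do not give the cost of insisting on continuity. To our knowledge, no bound on that cost was known for fixed-time interception.

This paper finds the cost exactly. Among continuous laws that hit on time from all initial states with time to spare, the least worst-case effort ratio is 9 in the plane and 25 in space (cf. Theorems 1 and 4). For continuous memoryless laws the ratio is infinite (cf. Theorem 2). Thus no increase in network size or training data can replace the switch of [5] while keeping worst-case near-optimality. These bounds use initial states with arbitrary look angles and little time to spare. For planar laws that need only work at small look angles, we prove a lower bound above 2.95, which is not claimed to be sharp (cf. Theorem 3).

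Four ideas are borrowed. Lemma 1 adapts Farber's cup-product argument for spheres [10]. Lemma 2 uses the phase-transition estimate that Miura [12] applied to nearly straight elastic curves. The convexity in Lemma 4 is a variant of the convexity of $\rho\mapsto\int|\nabla\sqrt\rho|^2$ [13]. The effect of repeated traversal on energy, used in Lemma 6, is familiar from rearrangement theory [14].

Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 constructs a law that attains the constants 9 and 25. Section 5 contains examples, and Section 6 concludes.

## 2. Problem Formulation

Place the target at the origin of $\mathbb R^n$, $n\ge2$, and normalize the speed to one. The position $p$, velocity $v$ and lateral acceleration $u$ satisfy
$$\dot p=v,\qquad \dot v=u,\qquad |v|=1. \tag{1}$$
Let $r=|p|$ be the range. For $r>0$, let $e=-p/r$ be the direction of the Line-Of-Sight (LOS). The look angle $\sigma\in[0,\pi]$ is the angle between $v$ and $e$. Since $|\dot e|=\sin\sigma/r$, we have
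$$\dot r=-\cos\sigma,\qquad |\dot\sigma|\le |u|+\frac{\sin\sigma}{r}. \tag{2}$$
In the plane, with $\sigma$ and $u$ given signs as in [5], $\dot\sigma=\sin\sigma/r-u$.

An *engagement* is a triple $\xi=(p_0,v_0,t_f)$ with $|v_0|=1$ and $r_0=|p_0|<t_f$. Its *slack* is $\delta=1-r_0/t_f$.

**Problem 1.** Given an engagement $\xi$, steer Eq. (1) from $(p_0,v_0)$ to $p(t_f)=0$, with free final velocity, so as to minimize
$$J=\frac12\int_0^{t_f}|u|^2\,dt .$$

For $n=2$ this is the problem of [5]. Denote the infimum by $J^*(\xi)$. Lemmas 4 and 6 below show that $0<J^*<\infty$. Rescaling time and length gives $J^*(p_0,v_0,t_f)=J^*(p_0/t_f,v_0,1)/t_f$, so we usually take $t_f=1$.

A *guidance law* assigns to every engagement a locally absolutely continuous unit velocity $v_\xi(t)$, $0\le t<t_f$, with $v_\xi(0)=v_0$. Let $p_\xi$ be its position and $J(\xi)$ its effort. Two properties will be considered.

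- The law is *continuous* if $(\xi,t)\mapsto v_\xi(t)$ is continuous.
- The law is *memoryless* if $v_{\xi'}(t)=v_\xi(\tau+t)$ whenever $\xi'=(p_\xi(\tau),v_\xi(\tau),t_f-\tau)$ is an engagement.

A locally Lipschitz feedback of position, velocity and time-to-go has both properties, provided its solutions exist on $[0,t_f)$. This covers tanh and ReLU networks with those inputs. The first property alone also allows dynamic controllers and planners that store the initial state.

The *effort ratio* of a law is
$$K=\sup_\xi \frac{J(\xi)}{J^*(\xi)}$$
if $p_\xi(t_f)=0$ for every engagement, and $K=\infty$ otherwise. A selection of optimal trajectories has $K=1$.

**Problem 2.** Find the least effort ratio among continuous laws, and among continuous memoryless laws.

The answer involves the integer
$$k=\begin{cases}1,& n\text{ even},\\ 2,& n\text{ odd}.\end{cases}$$
The number $k+1$ is the topological complexity of the sphere $S^{n-1}$ in the sense of [10].

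## 3. Characterizations of Continuous Guidance Laws

We first show that continuity forces certain maneuvers, and then estimate their cost. The proofs of the lemmas and theorems in this section are in Appendix A.

### 3.1 Forced Reversals

A *reversal* is an instant at which $\sigma=\pi$, so that the interceptor points directly away from the target.

**Lemma 1.** *Consider a continuous law, and fix $t_f=1$ and $r_0\in(0,1)$.*

*(i) For every $v_0$ and every $t_1\in(0,r_0)$, some initial position at range $r_0$ gives $\sigma(t_1)=\pi$.*

*(ii) If $n$ is odd, then for all $t_1,t_2\in(0,r_0)$, some initial position at range $r_0$ and some initial velocity give $\sigma(t_1)=\sigma(t_2)=\pi$.*

Every continuous planar law therefore violates the optimality condition of [5, Lemma 1], at an instant that can be chosen in advance.

### 3.2 Lower Bounds on the Control Effort

For $\sigma\in[0,\pi]$, set
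$$a(\sigma)=2-2\cos\frac\sigma2=4\sin^2\frac\sigma4 .$$
This function increases from $0$ to $2$.

**Lemma 2.** *Consider a trajectory with $t_f=1$, slack $\delta$ and miss distance $r(1)\le\varepsilon$, where $D=\delta+\varepsilon\le1/20$. Let $\ell\in\{1,2\}$, and suppose that $\sigma(j/4)=\pi$ for $j=1,\dots,\ell$. Then*
$$\sqrt{DJ}\ge a(\sigma(0))+4\ell-13D. \tag{3}$$
*If $\varepsilon=0$, there is also an instant $\tau\in[0,1/4]$ such that*
$$a(\sigma(\tau))\le4\delta,\qquad 0<\Delta\le\delta,\qquad \sqrt{\Delta J_\tau}\ge3.6, \tag{4}$$
*where $\Delta=1-\tau-r(\tau)$ and $J_\tau$ is the effort spent after $\tau$.*

**Lemma 3.** *Every engagement with slack $\delta\le1/10$ and initial look angle $\sigma_0$ satisfies*
$$\sqrt{(t_f-r_0)J^*}\le a(\sigma_0)+24\delta .$$

These lemmas explain the constants. At small slack, effort is governed by the square of the total variation of $a(\sigma)$. An optimal trajectory needs a variation of at most about $2$, and each reversal adds about $4$. This gives $(6/2)^2=9$ for one reversal and $(10/2)^2=25$ for two.

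**Theorem 1.** *Let $\delta>0$, $\varepsilon\ge0$ and $D=\delta+\varepsilon\le1/20$. Suppose that a continuous law achieves $r(1)\le\varepsilon$ from every engagement with $t_f=1$ and slack $\delta$. Then one of these engagements has*
$$\frac J{J^*}\ge\frac\delta D\left(\frac{2+4k-13D}{2+24\delta}\right)^2. \tag{5}$$
*In particular, every continuous law has $K\ge(2k+1)^2$.*

By Eq. (4), the interceptor is nearly on a collision course at some instant before its reversal. A memoryless law must make the same reversal when it is started from that state, where the minimum effort is far smaller.

**Theorem 2.** *Let $0<\delta\le1/20$. Suppose that a continuous memoryless law hits on time from every engagement with $t_f=1$ and slack $\delta$. Then there is an engagement, with slack at most $4\delta/3$ and look angle at most $5\sqrt\delta$, from which the law makes a reversal and has*
$$\frac J{J^*}\ge\frac1{100\,\delta^2}. \tag{6}$$
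*In particular, every continuous memoryless law has $K=\infty$.*

### 3.3 Small Look Angles

Lemma 1 needs initial states with all look angles. A loss remains when the law is only required to work near the collision course. Let $\omega_1<\omega_2<\cdots$ be the positive roots of $\tan\omega=\omega$.

**Theorem 3.** *Let $n=2$ and $0<\gamma<1$. Consider the engagements with $t_f=1$ whose slack and look angle are both less than $\gamma$. If a law is continuous and hits on time on this set, then on this set*
$$\sup\frac J{J^*}\ge\left(\frac{\omega_2}{\omega_1}\right)^2>2.95 .$$

This also covers a planar law that keeps the switch at look angle $\pi$ and smooths only the one at $0$.

## 4. A Continuous Law Attaining the Bound

We first solve a relaxed problem whose value is at most $J^*$. Its solution advances the correct distance along $v_0$, but may move too far sideways. We then fold this solution to remove the excess. The lemmas in this section are proved in Appendix B.

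Take $t_f=1$ and write
$$-p_0=xv_0+Y,\qquad Y\perp v_0,\qquad x^2+|Y|^2<1. \tag{7}$$
Let $H=\{\varphi\in H^1(0,1):\varphi(0)=0\}$ and $I(\varphi)=\frac12\int_0^1\varphi'^2\,ds$.

**Problem 3.** Given real numbers $x,y$ with $x^2+y^2<1$, minimize $I$ over $H$ subject to
$$0\le\varphi\le\pi,\qquad \int_0^1\cos\varphi\,ds=x,\qquad\int_0^1\sin\varphi\,ds\ge y .$$

Denote the minimum by $W(x,y)$.

**Lemma 4.** *Problem 3 has a unique minimizer $\varphi$. It depends continuously on $(x,y)$ in the $H^1$ norm, and $\sin\varphi$ has finitely many zeros. Moreover, $0<W(x,|Y|)\le J^*(p_0,v_0,1)$.*

To choose the directions of the folds, we need continuous tangent fields $A_1,\dots,A_k$ on $S^{n-1}$ with $\max_j|A_j|=1$ everywhere. For even $n$, take
$$A_1(v)=(-v_2,v_1,\dots,-v_n,v_{n-1}).$$
For odd $n$, project the first two coordinate vectors onto $v^\perp$. The two projections never vanish together, and we divide both by the larger of their norms.

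For $|z|\le L$ and $|A|\le1$, define
$$P_\pm(z,L,A)=\tfrac12\Big(z\pm\big[(L^2-|z|^2)\,\mathrm{Id}+zz^\top\big]^{1/2}A\Big).$$
Given $z\perp v_0$ with $|z|\le1$, evaluate the fields at $v_0$ and set
$$X_1=P_+(z,1,A_1),\qquad
\begin{cases}X_2=z-X_1,&k=1,\\[2pt] X_2,\,X_3=P_\pm(z-X_1,\,1-|X_1|,\,A_2),&k=2.\end{cases} \tag{8}$$

**Lemma 5.** *The vectors in Eq. (8) are well defined, orthogonal to $v_0$, and continuous in $(v_0,z)$. They satisfy*
$$\sum_{j=1}^{k+1}X_j=z,\qquad \sum_{j=1}^{k+1}|X_j|=1.$$

The trajectory makes $k$ excursions, in each of which the velocity turns away from $v_0$ and back. It ends with one more turn away from $v_0$. The vector $X_j$ prescribes the share of the sideways motion made in the $j$th part.

---

**Procedure 1: Generation of the Folded Trajectory**

1. Rescale the engagement to $t_f=1$ and compute $x,Y$ from Eq. (7).
2. Let $\varphi$ solve Problem 3 for $(x,|Y|)$. Set
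$$\eta=\int_0^1\sin\varphi\,ds,\qquad G(s)=\frac1\eta\int_0^s\sin\varphi(s')\,ds' .$$
3. Compute $X_1,\dots,X_{k+1}$ from Eq. (8) with $z=Y/\eta$.
4. Set $m_1=\dots=m_k=2$, $m_{k+1}=1$ and $\nu_j=|X_j|/m_j$. Define
$$b_j=G^{-1}\Big(\sum_i m_i\min\{\nu_i,\nu_j\}\Big),\qquad N(s)=\sum_{i:\,s<b_i}m_i .$$
5. Take $j=1,\dots,k+1$ in turn, skipping those with $X_j=0$. Let $s(t)$ run from $0$ to $b_j$, and back to $0$ if $j\le k$, at speed $|\dot s|=N(s)$. During this part, fly with velocity
$$v(t)=\cos\varphi(s(t))\,v_0+\sin\varphi(s(t))\,\frac{X_j}{|X_j|}.$$
6. Undo the rescaling.

---

By Lemma 4, $\eta>0$ and $G$ is an increasing homeomorphism of $[0,1]$. The last constraint of Problem 3 gives $|z|\le1$.

**Lemma 6.** *For $t_f=1$, the trajectory of Procedure 1 has duration one and ends at the target. Its effort is*
$$J=\frac12\int_0^1N(s)^2\varphi'(s)^2\,ds\le(2k+1)^2\,W(x,|Y|). \tag{9}$$
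*Its velocity depends continuously on $(p_0,v_0)$ in the uniform norm, and its control does so in the $L^2$ norm.*

Lemmas 4 and 6 give $K\le(2k+1)^2$ for this law, and Theorem 1 gives the opposite inequality for every continuous law. This proves the main result.

**Theorem 4.** *For $n\ge2$, the least effort ratio among continuous guidance laws is $9$ if $n$ is even and $25$ if $n$ is odd. Procedure 1 attains it.*

The procedure serves to prove sharpness and is not proposed for flight. It stores the initial state, and its control generally has jumps in time.

## 5. Examples

**Case A: Finite Slack.** Table 1 evaluates Eqs. (5) and (6) for exact impact, rounded down. The middle row corresponds to an engagement of 100 s with 1 s to spare.

*Table 1. Lower bounds on the worst-case value of $J/J^*$.*

| $\delta$ | Continuous, plane | Continuous, space | Continuous and memoryless |
|---|---|---|---|
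| 0.05 | 2.79 | 8.53 | 4 |
| 0.01 | 6.86 | 19.4 | 100 |
| 0.001 | 8.74 | 24.3 | 10000 |

The last column refers to the intermediate engagement supplied by Theorem 2.

**Case B: The Planar Fold.** For $n=2$, write $z=\beta A_1$ with $|\beta|\le1$. Then
$$X_1=\frac{1+\beta}{2}A_1,\qquad X_2=-\frac{1-\beta}{2}A_1 .$$
At $\beta=-1$, the profile $\varphi$ is flown once, to the right, and is optimal. As $\beta$ grows, an excursion to the left appears. At $\beta=1/3$ we have $b_1=b_2=1$, so the profile is flown three times at triple speed, with effort $9W$. The final turn then shrinks. At $\beta=1$ only the excursion remains, with effort $4W$.

**Case C: A Roll Reference in Space.** Let $n=3$, and allow the law to depend continuously on an additional unit vector $w_0\perp v_0$, such as a body axis at launch. Procedure 1 then works with $k=1$ and $A_1=w_0$, so $K\le9$. The proof of Lemma 1(i) can be run with $v_0$ and $w_0$ fixed, so Eq. (5) still holds with $k=1$. A roll reference therefore lowers the least ratio in space from 25 to exactly 9.

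## 6. Conclusions

For constant-speed interception at a fixed time, with no acceleration or look-angle limits, continuity over all engagements costs a worst-case factor of exactly 9 in the plane and 25 in space. Continuous memoryless laws admit no finite factor. Some discontinuity, such as the sign switch in [5], is thus necessary for uniform near-optimality. These statements concern the worst case, and they are compatible with excellent performance on typical engagements. Whether the constant in Theorem 3 is sharp is left open.

## Appendix A. Proofs for Results in Section 3

**Proof of Lemma 1.** Write $S=S^{n-1}$, and identify $(e_0,v_0)\in S\times S$ with the engagement $(-r_0e_0,v_0,1)$. For $t<r_0$ the range is positive. Hence $e(t)$ and $v(t)$ are continuous maps $S\times S\to S$. Varying $t$ shows that they are homotopic to the projections $\pi_1$ and $\pi_2$, respectively.

On the open set $U_t=\{v(t)\ne-e(t)\}$, these two maps are homotopic to each other by normalized linear interpolation. Thus $\pi_1$ and $\pi_2$ are homotopic on $U_t$.

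If (i) failed, $U_{t_1}$ would contain $S\times\{v_0\}$. The identity of $S$ would then be homotopic to a constant, which is false.

For (ii), let $\alpha$ generate $H^{n-1}(S;\mathbb Z)$ and set $\zeta=\pi_1^*\alpha-\pi_2^*\alpha$. This class vanishes on each $U_{t_j}$, so it comes from $H^{n-1}(S\times S,U_{t_j})$. If $U_{t_1}\cup U_{t_2}=S\times S$, the relative cup product gives $\zeta\smile\zeta=0$. But $n-1$ is even, so
$$\zeta\smile\zeta=-2\,\pi_1^*\alpha\smile\pi_2^*\alpha\ne0 .$$
Some engagement therefore lies outside both sets. $\square$

**Proof of Lemma 2.** We have $r(t)\ge1-\delta-t$. Thus $r\ge1/5$ on $[0,3/4]$ and $r\ge9/20$ on $[0,1/2]$.

Set $\Delta(t)=1-t-r(t)$. Then $\Delta(0)=\delta$ and $\dot\Delta=-(1-\cos\sigma)$. Also $\Delta\ge-\varepsilon$, because $r(t)\le r(1)+1-t$. For $0\le t'<t''\le3/4$, it follows that
$$\int_{t'}^{t''}(1-\cos\sigma)\,dt\le\Delta(t')+\varepsilon\le D. \tag{10}$$
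Since $a'=\sin(\sigma/2)$ and $\sin(\sigma/2)\sin\sigma\le2\sin^2(\sigma/2)=1-\cos\sigma$, Eq. (2) gives
$$\Big|\frac d{dt}a(\sigma)\Big|\le|u|\sin\frac\sigma2+\frac{1-\cos\sigma}{r}.$$
By Eq. (10) and the Cauchy–Schwarz inequality, the total variation satisfies
$$\operatorname{Var}_{[t',t'']}a(\sigma)\le\sqrt{(\Delta(t')+\varepsilon)J_{t'}}+\frac{D}{\min_{[t',t'']}r}. \tag{11}$$

For $j=0,1,2$, let $a(\sigma)$ attain its minimum $h_j$ over $[j/4,(j+1)/4]$ at $\tau_j$. Since $a(\sigma)\le1-\cos\sigma$, Eq. (10) gives $h_0+h_1+h_2\le4D$. Evaluating $a(\sigma)$ at the instants $0,\tau_0,1/4,\tau_1,\dots,\ell/4,\tau_\ell$ yields
$$\operatorname{Var}_{[0,3/4]}a(\sigma)\ge a(\sigma(0))-h_0+\sum_{j=1}^\ell(4-h_{j-1}-h_j)\ge a(\sigma(0))+4\ell-8D .$$
By Eq. (11), this variation is at most $\sqrt{DJ}+5D$. This proves Eq. (3).

Now let $\varepsilon=0$ and $\tau=\tau_0$. Then $a(\sigma(\tau))\le4\delta$. Eq. (10) and $\sigma(1/4)=\pi$ give $0<\Delta(\tau)\le\delta$. The variation on $[\tau,1/2]$ is at least $4-h_0-h_1\ge4-4\delta$. Hence Eq. (11) gives
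$$\sqrt{\Delta(\tau)J_\tau}\ge4-4\delta-\tfrac{20}9\delta>3.6 .\qquad\square$$

**Proof of Lemma 3.** By scaling, assume $t_f=1$. We construct a trajectory in a plane containing $p_0$ and $v_0$ by prescribing its look angle. Norms below are $L^2$ norms.

Put $a_0=a(\sigma_0)$, and let $\chi$ solve
$$\dot\chi=-\frac{2a_0}\delta\sin\frac\chi2,\qquad\chi(0)=\sigma_0 .$$
If $a_0=0$, then $\chi\equiv0$. Otherwise $\frac d{dt}a(\chi)=-(a_0/\delta)(1-\cos\chi)$. In both cases,
$$\int_0^\infty(1-\cos\chi)\,dt\le\delta,\qquad\|\dot\chi\|\le a_0\sqrt{2/\delta},\qquad\|\chi\|\le\pi\sqrt{\delta/2}.$$
The last bound uses $1-\cos\chi\ge2\chi^2/\pi^2$ on $[0,\pi]$. Define
$$\sigma(t)=\begin{cases}(1-3t)\chi(t),&0\le t\le1/3,\\ B|\sin3\pi t|,&1/3\le t\le2/3,\\0,&2/3\le t\le1.\end{cases}$$
The integral $\int_0^1(1-\cos\sigma)\,dt$ is at most $\delta$ for $B=0$ and at least $1/3$ for $B=\pi$. Choose $B\in[0,\pi]$ so that it equals $\delta$.

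The range $r(t)=1-\delta-\int_0^t\cos\sigma$ is then at least $7/30$ on $[0,2/3]$, and equals $1-t$ afterwards. So the control $u=\sin\sigma/r-\dot\sigma$ hits the target on time.

On the first interval, $\|\dot\sigma\|\le\|\dot\chi\|+3\|\chi\|$. On the second, $\|\dot\sigma\|=3\pi\|\sigma\|\le3\pi^2\sqrt{\delta/2}$. Also $\|\sin\sigma\|\le\sqrt{2\delta}$. Therefore
$$\sqrt{\delta J}=\sqrt{\delta/2}\,\|u\|\le a_0+\Big(\frac{3\pi}2+\frac{3\pi^2}2+\frac{30}7\Big)\delta\le a_0+24\delta .\qquad\square$$

**Proof of Theorem 1.** Lemma 1 supplies an engagement with $\sigma(j/4)=\pi$ for $j=1,\dots,k$. With $a_0=a(\sigma(0))$, Lemmas 2 and 3 give
$$\sqrt{\frac{DJ}{\delta J^*}}\ge\frac{a_0+4k-13D}{a_0+24\delta}.$$
The right side decreases in $a_0$, because $4k-13D>24\delta$. Since $a_0\le2$, Eq. (5) follows. For the last assertion, a law that misses has $K=\infty$. For any other law, take $\varepsilon=0$ and let $\delta\to0$. $\square$

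**Proof of Theorem 2.** By Lemma 1(i), some trajectory has $\sigma(1/4)=\pi$. Take $\tau$ and $\Delta$ from Lemma 2. Since $\Delta>0$, the triple $\xi'=(p(\tau),v(\tau),1-\tau)$ is an engagement. Its slack is $\Delta/(1-\tau)\le4\delta/3$. Its look angle satisfies $\sin(\sigma/4)\le\sqrt\delta$. As $\sin x\ge0.9x$ on $[0,\pi/4]$, this gives $\sigma\le5\sqrt\delta$.

The law is memoryless, so from $\xi'$ it flies the remainder of the same trajectory. Thus $\sqrt{\Delta J(\xi')}\ge3.6$. Lemma 3 gives $\sqrt{\Delta J^*(\xi')}\le4\delta+32\delta=36\delta$. Dividing proves Eq. (6), and letting $\delta\to0$ gives $K=\infty$. $\square$

**Proof of Theorem 3.** Suppose that $J\le K_0J^*$ on the given set, with $K_0<\infty$. Put $\kappa=(\omega_2/\omega_1)^2$. We use the values $\omega_1\approx4.4934$, $\omega_2\approx7.7253$ and $\omega_3\approx10.9041$.

*Step 1: the limiting problem.* Write the heading relative to the initial LOS as $\rho f(t)$, where $\rho=\sqrt{2\delta}$. Consider initial headings $c\sqrt\delta$ with $|c|\le1.6$. Then $J=\delta Q(f)$, where $Q(f)=\int_0^1\dot f^2\,dt$. The constraints are
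$$f(0)=\frac c{\sqrt2},\qquad\int_0^1\frac{\sin\rho f}\rho\,dt=0,\qquad\int_0^1\frac{2(1-\cos\rho f)}{\rho^2}\,dt=1 .$$
They extend smoothly to $\rho=0$, where they become
$$f(0)=c/\sqrt2,\qquad\int f=0,\qquad\int f^2=1. \tag{12}$$
Let $q(c)>0$ be the minimum of $Q$ under Eq. (12). At a minimizer, the differential $h\mapsto(h(0),\int h,2\int fh)$ is onto $\mathbb R^3$, since $f$ is not constant. The implicit function theorem then gives $\limsup J^*/\delta\le q(c)$ whenever $\delta\to0$ and the scaled initial heading tends to $c$.

*Step 2: diagonalization.* On $\{f\in H^1:f(0)=0,\ \int f=0\}$, the form $Q$ has eigenvalues $\omega_i^2$ and eigenfunctions
$$f_i(t)=\sqrt2\,\frac{\cos(\omega_i(1-t))-\cos\omega_i}{\sin\omega_i}.$$
These form an orthonormal basis of the mean-zero functions in $L^2$.

Let $g=(3(1-t)^2-1)/(2\sqrt2)$. Then $g(0)=1/\sqrt2$, $\int g=0$, $\int g^2=1/10$ and $Q(g)=3/2$. Integration by parts gives $\int\dot g\dot f_i=0$ and $\int gf_i=1/\omega_i$. In particular, $\sum_i\omega_i^{-2}=1/10$.

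For $f$ satisfying Eq. (12), put $d_i=\int ff_i$. Expanding $f-cg$ gives
$$Q(f)=\tfrac32c^2+\sum_i(\omega_id_i-c)^2,\qquad\sum_id_i^2=1. \tag{13}$$

*Step 3: use of continuity.* Lemma 3 gives $J^*=O(\delta)$ uniformly for $|c|\le1.6$. The functions $f$ produced by the law are therefore bounded in $H^1$. For each small $\delta$, the coefficient $d_1=\int ff_1$ is continuous in $c$ by dominated convergence. Either it vanishes somewhere or it has constant sign. Hence some $c\in[-1.6,1.6]$ satisfies
$$d_1=0,\qquad\text{or}\qquad|c|=1.6\ \text{ and }\ cd_1\le0. \tag{14}$$
Let $\delta\to0$ along a subsequence on which $c$ converges and $f$ converges weakly in $H^1$, hence uniformly. The limit satisfies Eqs. (12) and (14), and $Q(f)\le K_0q(c)$. It remains to prove $Q(f)\ge\kappa q(c)$. By symmetry, assume $c\ge0$.

*Step 4: an upper bound on $q$.* In Eq. (13), test with $d_i=c/\omega_i$ for $i\ge2$ and with $d_1>0$. Since $0.05<\sum_{i\ge2}\omega_i^{-2}<0.051$, this choice has $c\le\omega_1d_1\le\omega_1-0.11c^2$. Thus
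$$q(c)\le\tfrac32c^2+(\omega_1-c-0.11c^2)^2\le\omega_1^2-2\omega_1c+1.9c^2,$$
and so
$$\kappa q(c)\le\omega_2^2-26.5c+5.7c^2. \tag{15}$$

*Step 5: a lower bound on $Q(f)$.* For $0\le\mu<\omega_2^2$ and $i\ge2$, completing the square gives
$$(\omega_id_i-c)^2\ge\mu d_i^2-\frac{c^2\mu}{\omega_i^2-\mu}.$$
Also $\sum_{i\ge3}\omega_i^{-2}<0.0338$. Whenever $(\omega_1d_1-c)^2\ge\mu d_1^2+c^2$, Eq. (13) therefore yields
$$Q(f)\ge\mu+\tfrac52c^2-c^2\Big(\frac\mu{\omega_2^2-\mu}+\frac{0.0338\,\mu}{1-\mu/\omega_3^2}\Big). \tag{16}$$

Suppose that $d_1=0$. For $c>0$, take $\mu=\omega_2^2-\omega_2c$. The last fraction in Eq. (16) is below $4.1$, so
$$Q(f)\ge\omega_2^2-15.5c-0.6c^2 .$$
For $c=0$, the same bound follows directly from Eq. (13). It dominates the right side of Eq. (15), because $11c\ge6.3c^2$ for $0\le c\le1.6$.

Suppose instead that $c=1.6$ and $d_1\le0$. We may take $\mu=34$, because $|d_1|\le1$ and $\omega_1^2+3.2\,\omega_1>34$. The bracket in Eq. (16) is below $3$, so $Q(f)>32.7$. Eq. (15) gives $\kappa q(c)<32$.

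In both cases $Q(f)\ge\kappa q(c)$, so $K_0\ge\kappa$. $\square$

## Appendix B. Proofs for Lemmas in Section 4

**Proof of Lemma 4.** *Existence.* For large $m$, the intermediate value theorem gives $\beta\in[0,\pi]$ such that $\varphi(s)=\min\{ms,\beta\}$ has $\int\cos\varphi=x$. As $m\to\infty$, we get $\cos\beta\to x$ and $\int\sin\varphi\to\sqrt{1-x^2}>y$. Thus Problem 3 is feasible.

Weak convergence in $H$ implies uniform convergence and preserves the constraints, so a minimizer exists. It is nonconstant because $\varphi(0)=0$ and $x<1$. Hence $W>0$.

*Convexity.* Let $\varphi_0,\varphi_1\in H$ take values in $[0,\pi]$. For $0<\lambda<1$, define $\varphi_\lambda\in[0,\pi]$ by
$$\cos\varphi_\lambda=(1-\lambda)\cos\varphi_0+\lambda\cos\varphi_1. \tag{17}$$
Then $\cos(\varphi_\lambda/2)$ is the Euclidean norm of
$$\big(\sqrt{1-\lambda}\,\cos(\varphi_0/2),\ \sqrt\lambda\,\cos(\varphi_1/2)\big),$$
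and the same holds with sines. Since the norm is 1-Lipschitz, $\varphi_\lambda\in H$ and
$$\varphi_\lambda'^2\le(1-\lambda)\varphi_0'^2+\lambda\varphi_1'^2\quad\text{a.e.} \tag{18}$$
Eq. (17) also gives
$$\sin^2\varphi_\lambda=(1-\lambda)\sin^2\varphi_0+\lambda\sin^2\varphi_1+\lambda(1-\lambda)(\cos\varphi_0-\cos\varphi_1)^2. \tag{19}$$
In particular, $\sin\varphi_\lambda\ge(1-\lambda)\sin\varphi_0+\lambda\sin\varphi_1$. If $\varphi_0$ and $\varphi_1$ are feasible for two points of the unit disc, then $\varphi_\lambda$ is feasible for their convex combination. By Eq. (18), $W$ is convex on the open disc. It is finite there, hence continuous.

*Uniqueness.* Differentiate Eq. (17), apply the Cauchy–Schwarz inequality, and use Eq. (19). This shows that Eq. (18) is strict almost everywhere on the set where $\varphi_0\ne\varphi_1$ and $(\varphi_0',\varphi_1')\ne(0,0)$. For two minimizers of the same problem, this set must be null. Then $(\varphi_0-\varphi_1)^2$ has zero derivative almost everywhere and vanishes at $0$. So $\varphi_0=\varphi_1$.

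*Continuity.* Along a convergent sequence of data, the minimizers are bounded in $H$. Every weak limit point is feasible for the limiting data. By continuity of $W$ and lower semicontinuity of $I$, it is the minimizer. The values of $I$ also converge, so the convergence is strong.

*Zeros.* Let $\psi\in H$ be any real function with $\int e^{i\psi}=\int e^{i\varphi}$. The function $\operatorname{dist}(\psi,2\pi\mathbb Z)$ is feasible for Problem 3 and has energy at most $I(\psi)$. Thus $\varphi$ minimizes $I$ on $H$ under these two real equality constraints alone.

Since $\varphi$ is continuous and nonconstant, $\sin\varphi$ and $\cos\varphi$ are linearly independent. The multiplier rule gives $\varphi''=c_1\sin\varphi+c_2\cos\varphi$ for some constants $c_1,c_2$. Hence $\varphi$ extends to a nonconstant analytic function on $\mathbb R$, and $\sin\varphi$ has finitely many zeros in $[0,1]$.

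*Comparison.* For a finite-effort trajectory that hits on time, let $\psi(t)\in[0,\pi]$ be the angle between $v(t)$ and $v_0$. Then $\psi(0)=0$ and $|\dot\psi|\le|u|$. The identity $\int v\,dt=xv_0+Y$ gives $\int\cos\psi=x$ and $\int\sin\psi\ge|Y|$. Therefore $W(x,|Y|)\le I(\psi)\le J$. $\square$

**Proof of Lemma 5.** Let $M$ be the matrix square root in the definition of $P_\pm$. It is continuous in $(z,L)$, and it preserves $v_0^\perp$ when $z\perp v_0$. Moreover,
$$Mz=Lz,\qquad|MA|^2=(L^2-|z|^2)|A|^2+(z\cdot A)^2 .$$
Consequently,
$$4|P_\pm|^2=(L\pm z\cdot A)^2-(L^2-|z|^2)(1-|A|^2).$$
Since $|z\cdot A|\le L$, we obtain $|P_+|+|P_-|\le L$, with equality if $|A|=1$ or $|z|=L$. Clearly $P_++P_-=z$. This proves the lemma for $k=1$.

For $k=2$, it gives $|z-X_1|\le1-|X_1|$, so $X_2$ and $X_3$ are well defined. If $|A_1|=1$, this inequality is an equality. Otherwise $|A_2|=1$. In either case the equality condition applies to the second splitting, and $|X_2|+|X_3|=1-|X_1|$. $\square$

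**Proof of Lemma 6.** Put $F(\nu)=\sum_im_i\min\{\nu_i,\nu\}$. By Lemma 5, $\sum_im_i\nu_i=1$. Thus $F$ is an increasing piecewise linear bijection from $[0,\max_i\nu_i]$ onto $[0,1]$, and $G(b_j)=F(\nu_j)$. It follows that $\max_jb_j=1$, and that $b_j=0$ exactly when $X_j=0$. In particular, $1\le N\le2k+1$ on $[0,1)$.

Under the substitution $G(s)=F(\nu)$, the conditions $s<b_i$ and $\nu<\nu_i$ are equivalent. Hence $N(s)=F'(\nu)$ apart from finitely many points, and
$$\int_0^{b_j}\frac{\sin\varphi(s)}{N(s)}\,ds=\eta\,\nu_j. \tag{20}$$
The $j$th part of the trajectory traverses $[0,b_j]$ exactly $m_j$ times. So every integrable function $g$ satisfies
$$\int g(s(t))\,dt=\sum_jm_j\int_0^{b_j}\frac{g(s)}{N(s)}\,ds=\int_0^1g(s)\,ds. \tag{21}$$

Taking $g=1$ shows that the duration is one. Taking $g=\cos\varphi$ shows that the displacement along $v_0$ is $x$. By Eq. (20), the displacement orthogonal to $v_0$ is
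$$\sum_{j:\,X_j\ne0}m_j\,\eta\,\nu_j\frac{X_j}{|X_j|}=\eta\sum_jX_j=Y .$$
Thus $p(1)=0$.

Consecutive parts meet at $s=0$, where $v=v_0$. The velocity is therefore absolutely continuous, with $|u|=N(s)|\varphi'(s)|$ almost everywhere. Eq. (21) now gives Eq. (9).

To prove continuity, take a sequence of engagements converging to an engagement. By Lemma 4, the profiles $\varphi$ converge in $H^1$. The homeomorphisms $G$ converge uniformly to a homeomorphism, so their inverses also converge uniformly. With Lemma 5, this shows that $X_j$ and $b_j$ converge. Hence $N$ converges almost everywhere and boundedly, and the efforts converge by Eq. (9).

The functions $s\mapsto\int_0^sds'/N(s')$ converge uniformly and have slopes in $[1/(2k+1),1]$. So the durations of the parts converge, as does $s(t)$. On a part with positive limiting duration, the limit of $X_j$ is nonzero, and $X_j/|X_j|$ converges. Therefore $v(t)$ converges for all but finitely many $t$.

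The velocities are bounded in $H^1$, so they converge uniformly and the controls converge weakly in $L^2$. Since the efforts converge, the controls converge strongly. $\square$
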